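# Approximating Biseparability of Noisy Pure States by bi-PPT Mixtures: An Exponential Gap and Its Worst-Case Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard test for genuine multipartite entanglement replaces biseparable states by convex combinations of states with positive partial transposes (bi-PPT mixtures). Its standard benchmark is a pure state under white noise, on which it is exact for two parties. For an $n$-partite pure state $\psi$, we compare the least $l$ making $\psi+lI$ biseparable with the least $l$ making it a bi-PPT mixture. Over all pure states and all finite local dimensions, the supremum of their ratio lies between $2^{n-2}$ and $2^n$. An exponential gap is also typical. For Haar-random states of any fixed local dimension $d$, and for random qubit graph states, the ratio exceeds $2^{0.04n}$ with probability tending to one as $n\to\infty$. For these states we determine the exponent of the bi-PPT threshold exactly, in terms of the quantum Gilbert–Varshamov distance. For prime $d$ we bound the exponent of the ratio from both sides, and the bounds meet as $d\to\infty$.

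## 1 Introduction

A multipartite state is genuinely entangled if it is not biseparable, that is, not a mixture of states each separable across some bipartition. Jungnitsch, Moroder and Gühne [1] replaced separability in this definition by positivity of the partial transpose, which turns the question into a semidefinite program. Fan, Han and Chen [2] recently proposed an alternating direction method for finding such bi-PPT decompositions. Both works use pure states with white noise as their benchmark. There the test is exact for all bipartite states [3], for GHZ states [4], for the three-qubit W state [1], and for all graph states of four and five qubits [5]. It is also exact for permutationally invariant three-qubit states [6], and witnesses with high noise tolerance are known for many larger pure states [7, 8]. Gühne et al. [5] asked whether the test is exact for all graph-diagonal states, and suggested that it might not be. Genuinely entangled bi-PPT mixtures do exist [9, 10], and the biseparable set is much smaller than its relaxation when the local dimension is large [11]. Those results concern other mixed states. We know of no earlier pure state whose two white-noise thresholds were shown to differ, and of no earlier dimension-free comparison between the thresholds.

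Our bipartite ingredients are known. We use the PPT states of Ishizaka [12] and Piani and Mora [9], and the $b$-positive maps $X\mapsto b\operatorname{tr}(X)I-X$ [13]. Piani and Mora observed that extending such maps by an identity detects PPT entanglement. Multipartite witnesses are obtained by dominating one witness for each bipartition, as in [8, 14]. The new point is how different bipartitions compete for the same white noise. A pure state can be made PPT across a set $S$ of parties by errors that act on every party of $S$, so different sets use different errors. Making it separable also requires errors on about half of $S$ or fewer parties, and each such error is shared by exponentially many sets.

In this work we prove that the worst-case ratio of the two thresholds, over pure states of arbitrary finite local dimensions, has order exactly $2^n$ (Theorem 3.1). The equality of Vidal and Tarrach [3] therefore fails for every $n\ge3$, but survives up to a factor independent of the dimensions. We then show that, for fixed local dimension and large $n$, most pure states have an exponential gap (Theorem 3.4). For Haar-random qubit states and random graph states, the bi-PPT test stops detecting at visibility $2^{-(0.300\ldots+o(1))n}$, while genuine entanglement persists at visibility $2^{-0.341n}$. This answers the question of [5] negatively for almost every large graph.

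Section 2 fixes the notation. Section 3 presents the constructions and main theorems, Section 4 treats explicit states, and Section 5 concludes. The analysis of random states is in the appendices.

## 2 Notation and Preliminaries

### 2.1 Biseparable States and bi-PPT Mixtures

Let $\mathcal H=\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$, with all $d_i\ge2$, have dimension $D$. There are $N=2^{n-1}-1$ bipartitions $S|S^c$, called cuts. Let $\mathrm{Sep}_S$ be the cone generated by projectors onto vectors that are product across the cut, and let $\mathrm{PPT}_S=\{\rho:\rho\succeq0,\ \rho^{\Gamma_S}\succeq0\}$. The unnormalized biseparable states and bi-PPT mixtures form the cones
$$\mathrm{BS}=\sum_S\mathrm{Sep}_S\ \subseteq\ \mathrm{PM}=\sum_S\mathrm{PPT}_S .$$

**Definition 2.1.** For a unit vector $|\psi\rangle$, write $\psi=|\psi\rangle\langle\psi|$ and
$$l_{\rm bs}(\psi)=\min\{l\ge0:\psi+lI\in\mathrm{BS}\},\qquad l_{\rm ppt}(\psi)=\min\{l\ge0:\psi+lI\in\mathrm{PM}\}.$$

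Clearly $l_{\rm ppt}\le l_{\rm bs}$. For the normalized state $v\psi+(1-v)I/D$, the corresponding critical visibilities are $v_{\rm bs}=(1+Dl_{\rm bs})^{-1}$ and $v_{\rm ppt}=(1+Dl_{\rm ppt})^{-1}$.

### 2.2 Matrix Preliminaries

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms have base 2, and $h$ is the binary entropy. A Hermitian $W$ is *nonnegative on* a cone if $\operatorname{tr}(W\rho)\ge0$ for all $\rho$ in that cone. In any product basis, a $2\times2$ minor of $\rho^\Gamma$ shows that a bipartite PPT operator satisfies
$$|\langle11|\rho|22\rangle|^2\le\langle12|\rho|12\rangle\langle21|\rho|21\rangle.\tag{2.1}$$

**Lemma 2.2** [3]. If $|u\rangle=\sum_i a_i|ii\rangle$ with $a_1\ge a_2\ge\cdots\ge0$, then $|u\rangle\langle u|+\sum_{i\ne j}a_ia_j|ij\rangle\langle ij|$ is separable. Hence so is $|u\rangle\langle u|+a_1a_2I$.

Indeed, the first operator is the average of $|x\rangle\langle x|\otimes|\bar x\rangle\langle\bar x|$, where $|x\rangle=\sum_i z_i\sqrt{a_i}|i\rangle$ and the $z_i$ are independent uniform phases.

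**Lemma 2.3** [15]. On a bipartite space, $I+\Delta$ is separable whenever $\Delta$ is Hermitian and $\|\Delta\|_F\le1$.

**Lemma 2.4** [16]. Let $M=\sum_k\xi_kM_k$, where the $M_k$ are fixed complex $p\times q$ matrices and the $\xi_k$ are independent standard real Gaussians. With $\nu=\max\{\|\mathbb EMM^\dagger\|,\|\mathbb EM^\dagger M\|\}$,
$$\Pr(\|M\|\ge t)\le(p+q)e^{-t^2/(2\nu)}.$$

Let $\Phi$ be the maximally entangled projector on $\mathbb C^d\otimes\mathbb C^d$, and define
$$\mathcal T(X)=d\operatorname{tr}(X)I-X .$$
We write $\mathcal T_i$ for this map on the $i$-th factor, and $\mathcal T_T=\prod_{i\in T}\mathcal T_i$. The Choi matrices of $\mathrm{id}$ and $\mathcal T$ are $\Phi$ and $I-\Phi$. Their partial transposes commute, with respective eigenvalues
$$\epsilon/d\quad\text{and}\quad(d-\epsilon)/d,\qquad\epsilon=\pm1.\tag{2.2}$$
By Lemma 2.3, $I-\Phi$ is separable. Thus $\mathcal T$ is completely positive and entanglement breaking [17].

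**Lemma 2.5 (Threshold bounds).** Let $\mathcal C$ be $\mathrm{BS}$ or $\mathrm{PM}$, let $l_{\mathcal C}$ be the corresponding threshold of $\psi$, and let $X\succeq0$ be nonzero.

(i) If $\psi+X\in\mathcal C$, then $l_{\mathcal C}\le d_1^2\|X\|$.

(ii) If $X-\psi$ is nonnegative on $\mathcal C$, then $l_{\mathcal C}\ge(1-\langle\psi|X|\psi\rangle)/\operatorname{tr}X$.

*Proof.* For (i), both terms on the right of
$$d_1^2\|X\|I-X=\mathcal T_1(X)+d_1I\otimes\big(d_1\|X\|I-\operatorname{tr}_1X\big)$$
lie in $\mathrm{Sep}_{\{1\}}$. Add them to $\psi+X$. For (ii), if $\psi+lI\in\mathcal C$, then
$$0\le\operatorname{tr}[(X-\psi)(\psi+lI)]\le\langle\psi|X|\psi\rangle-1+l\operatorname{tr}X.\qquad\square$$

## 3 The Approximation Method

### 3.1 Rounding a bi-PPT Decomposition

Let $G_n$ be the least constant such that $l_{\rm bs}(\psi)\le G_n\,l_{\rm ppt}(\psi)$ for every $n$-partite pure state, with arbitrary finite local dimensions. The theorem of [3] says that $G_2=1$.

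**Theorem 3.1 (Worst-case gap).** For every $n\ge3$,
$$2^{n-2}\le G_n\le\tfrac32N+\sqrt N<2^n .$$

*Proof.* The lower bound is proved in Example 4.2. For the upper bound, let $\psi+lI=\sum_S\rho_S$ with $l>0$ and $\rho_S\in\mathrm{PPT}_S$. Put
$$|u_S\rangle=\frac{\rho_S|\psi\rangle}{\sqrt{\langle\psi|\rho_S|\psi\rangle}},\qquad B_S=\rho_S-|u_S\rangle\langle u_S|,$$
with $u_S=0$ if the denominator vanishes. Then $B_S|\psi\rangle=0$, and $B_S\succeq0$ by the Cauchy–Schwarz inequality.

The sum $B=\sum_SB_S$ is supported on $|\psi\rangle^\perp$ and satisfies $B\preceq\psi+lI$. Compressing to $|\psi\rangle^\perp$ gives $B\preceq lI$. Hence $K=lI-B$ satisfies
$$0\preceq K\preceq lI,\qquad\psi+K=\sum_S|u_S\rangle\langle u_S| .$$
In particular, $K$ has rank at most $N$, so $\|K\|_F\le l\sqrt N$.

Fix $S$ and take a Schmidt decomposition $|u_S\rangle=\sum_i a_i|ii\rangle$ across this cut, with decreasing coefficients. Since $|12\rangle$ and $|21\rangle$ are orthogonal to $u_S$ and $B_S\preceq lI$, inequality (2.1) gives
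$$|a_1a_2+\langle11|B_S|22\rangle|\le l.$$
Also $|\langle11|B_S|22\rangle|\le\|B_S-\frac l2I\|\le\frac l2$. Therefore $a_1a_2\le\frac32l$.

By Lemmas 2.2 and 2.3, every bracket in
$$\psi+\big(\tfrac32N+\sqrt N\big)lI=\sum_S\Big[|u_S\rangle\langle u_S|+\tfrac32lI\Big]+\Big[\sqrt N\,lI-K\Big]$$
is separable across a cut. Finally, $\frac32N+\sqrt N\le2N+\frac12<2^n$. $\square$

For three parties, the semidefinite program thus determines $l_{\rm bs}$ within a factor $6.24$ in all dimensions.

### 3.2 Decompositions and Witnesses

**Lemma 3.2 (PPT noise).** Let $\psi$ be a pure state on $(\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_s})\otimes\mathcal K$, and let $S=\{1,\dots,s\}$.

(i) The operator $\psi+\prod_{i\in S}(d_i-1)^{-1}\,\mathcal T_S(\psi)$ lies in $\mathrm{PPT}_S$.

(ii) If all $d_i=d$, then $3\sum_{\emptyset\ne T\subseteq S}(d+1)^{-|T|}\mathcal T_T(\psi)-\psi$ is nonnegative on $\mathrm{PPT}_S$.

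*Proof.* If the Choi matrix of a map $\Lambda$ on $S$ has positive partial transpose, then $\Lambda$ followed by transposition is completely positive. In that case $\Lambda(\psi)^{\Gamma_S}\succeq0$.

(i) The operator is positive. By (2.2), the partially transposed Choi matrix of the map defining it has eigenvalues
$$\prod_i\frac1{d_i}\cdot\Big(\prod_i\epsilon_i+\prod_i\frac{d_i-\epsilon_i}{d_i-1}\Big)\ge0 .$$

(ii) Let $\mathcal R=-\mathrm{id}+\mathcal T/(d-1)$ and $\mathcal N=\mathrm{id}+\mathcal T/(d+1)$. Their partially transposed Choi matrices have eigenvalues $(1-\epsilon)/(d-1)$ and $(1+\epsilon)/(d+1)$, which are nonnegative. Hence $W=\mathcal R_1\mathcal N_2\cdots\mathcal N_s(\psi)$ satisfies $W^{\Gamma_S}\succeq0$, and so is nonnegative on $\mathrm{PPT}_S$. Expanding gives $W=-\psi+\sum_{T\ne\emptyset}c_T\mathcal T_T(\psi)$, where
$$c_T\le\frac{d+1}{d-1}(d+1)^{-|T|}\le3(d+1)^{-|T|}.$$
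Since each $\mathcal T_T(\psi)$ is positive, the stated operator dominates $W$. $\square$

The next witness uses only part of one side of the cut. It is the source of the gap.

**Lemma 3.3 (Rank witness; cf. [9, 13]).** Let $\psi$ be a pure state on $(\mathbb C^a\otimes\mathbb C^b)\otimes\mathcal K$, and let $\operatorname{tr}_a$ trace out the first factor. Then $bI_a\otimes\operatorname{tr}_a\psi-\psi$ is nonnegative on operators separable across $(\mathbb C^a\otimes\mathbb C^b)\,|\,\mathcal K$.

*Proof.* For a product vector $x\otimes y$, put $z=(I\otimes\langle y|)|\psi\rangle$ and regard $x,z$ as $a\times b$ matrices. The expectation of the operator in $x\otimes y$ is
$$b\|zx^\dagger\|_F^2-|\operatorname{tr}(zx^\dagger)|^2.$$
This is nonnegative because $zx^\dagger$ has rank at most $b$. $\square$

### 3.3 Typical States

Fix $d\ge2$ and let all local dimensions equal $d$. The quantum Gilbert–Varshamov distance at rate zero (see [18] for qubits) is the unique $\delta\in(0,\frac12)$ with
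$$h(\delta)+\delta\log(d^2-1)=\log d.\tag{3.1}$$
For $0<\theta\le\frac12$, let $\sigma(\theta)$ be the solution $\sigma\in(0,\frac12)$ of
$$h(\theta\sigma)-\sigma h(\theta)=(1-2\sigma)\log d.\tag{3.2}$$
It exists and is unique, since the left side minus the right side is concave in $\sigma$, negative at $0$ and positive at $\frac12$. Put
$$\gamma(\theta)=\sigma(\theta)\log d-\delta\log(d+1).$$

**Theorem 3.4 (Typical gap).** Fix $d\ge2$. Let $\psi$ be a Haar-random state on $(\mathbb C^d)^{\otimes n}$ or, for $d=2$, the graph state of a uniformly random graph on $n$ labelled vertices. With probability tending to one as $n\to\infty$, the following hold, with implied constants depending only on $d$.

(i) $D\,l_{\rm ppt}(\psi)=(d+1)^{\delta n+O(\sqrt n)}$.

(ii) $D\,l_{\rm bs}(\psi)\ge d^{\,\sigma(1/2)n-O(\sqrt n)}$. Hence $l_{\rm bs}/l_{\rm ppt}\ge2^{\gamma(1/2)n-O(\sqrt n)}$.

(iii) If $d$ is prime, then $D\,l_{\rm bs}(\psi)\le d^{\,\sigma(\delta)n+O(\sqrt n)}$. Hence $l_{\rm bs}/l_{\rm ppt}\le2^{\gamma(\delta)n+O(\sqrt n)}$.

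Moreover, $\gamma(1/2)>0.04$ for every $d\ge2$. Both $\gamma(1/2)$ and $\gamma(\delta)$ tend to $\frac18\log\frac{27}4=0.344\ldots$ as $d\to\infty$.

The proof is given in Appendices A–C. For qubits, $\delta\log3=0.3000\ldots$, $\sigma(1/2)=0.3410\ldots$ and $\sigma(\delta)=0.447\ldots$. Thus, with probability tending to one,
$$v_{\rm ppt}=2^{-(0.3000\ldots+o(1))n},\qquad2^{-0.448n}<v_{\rm bs}<2^{-0.341n}.$$

**Corollary 3.5.** For a fraction $1-o(1)$ of the graphs on $n$ vertices, the graph state with white noise is a genuinely entangled bi-PPT mixture at every visibility in $[2^{-0.341n},2^{-0.301n}]$. In particular, graph-diagonal bi-PPT mixtures need not be biseparable.

## 4 Examples

We begin with a family that has no gap. It contains the GHZ and multiGHZ test cases of [2], and its equal-weight qubit case is due to [4].

**Example 4.1 (GHZ states).** Let $|\psi\rangle=\sum_ia_i|i\rangle^{\otimes n}$ with $a_1\ge a_2\ge\cdots\ge0$. Then
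$$l_{\rm ppt}=l_{\rm bs}=a_1a_2/N.$$

To see this, average the first operator of Lemma 2.2 over all cuts. Different cuts add noise on different computational basis vectors, so the averaged noise is diagonal with entries at most $a_1a_2/N$. Completing it to a multiple of $I$ gives $l_{\rm bs}\le a_1a_2/N$. Conversely, if $\psi+lI=\sum_S\rho_S$ with $\rho_S\in\mathrm{PPT}_S$, then (2.1) gives $|\langle1\cdots1|\rho_S|2\cdots2\rangle|\le l$. Summing over the cuts gives $a_1a_2\le Nl$.

The formula also applies to unnormalized vectors. In the normalization of [2], the three- and five-partite GHZ thresholds are $1/3$ and $1/15$. The states with $l=0.9$ that were reported there as non-decomposable are therefore biseparable. The transition observed at $l=1$ is the threshold for a single cut.

The next two examples are networks $\psi=\bigotimes_e\Phi_e$, in which each edge $e$ of a graph on the parties carries a maximally entangled pair of dimension $d_e$. For an edge set $T$, define the projectors
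$$P_T=\bigotimes_{e\in T}I_e\otimes\bigotimes_{e\notin T}\Phi_e,\qquad\Pi_T=\bigotimes_{e\in T}(I_e-\Phi_e)\otimes\bigotimes_{e\notin T}\Phi_e .$$
The $\Pi_T$ are mutually orthogonal. Each $P_T-\psi$ is positive and annihilates $|\psi\rangle$.

Let $C$ be the set of edges crossing a cut $S$. The other edges contribute positive tensor factors within one side, so we may apply the preceding lemmas to the crossing edges alone. Lemma 3.2(i) gives
$$\prod_{e\in C}(d_e-1)\,\psi+\Pi_C\in\mathrm{PPT}_S.\tag{4.1}$$
For $T\subseteq C$, put $a=\prod_{e\in T}d_e$ and $b=\prod_{e\in C\setminus T}d_e$. Lemma 3.3 gives the witness $\frac baP_T-\psi$. If $a>b$, rescaling shows that
$$\frac b{a-b}(P_T-\psi)-\psi\quad\text{is nonnegative on }\mathrm{Sep}_S.\tag{4.2}$$

**Example 4.2 (The lower bound in Theorem 3.1).** Let $n\ge3$, $r\ge3$, $b=r^{n-2}$ and $q=b^4$. Join parties 1 and 2 by an edge $e_0$ of dimension $q$. Join each other party to both 1 and 2 by edges of dimension $r$, and call the set of these edges $F$.

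Each of the $2^{n-2}$ cuts separating 1 from 2 is crossed by $e_0$ and by exactly one edge at every party $j\ge3$. Summing (4.1) over these cuts gives
$$2^{n-2}(q-1)(r-1)^{n-2}\psi+\Pi\in\mathrm{PM},\qquad\Pi=(I-\Phi_{e_0})\otimes R_3\otimes\cdots\otimes R_n,$$
where $R_j=\Phi_{1j}\otimes I+I\otimes\Phi_{2j}-2\Phi_{1j}\otimes\Phi_{2j}$ is a projector. Transposing party 3 changes only $R_3$, so by (2.2), $\|\Pi^{\Gamma_3}\|\le2/r+2/r^2\le1$. Thus $I-\Pi\in\mathrm{PPT}_{\{3\}}$, and adding it yields
$$1/l_{\rm ppt}\ge2^{n-2}(q-1)(r-1)^{n-2}.$$

Now put
$$X=\frac b{q-b}(P_{\{e_0\}}-\psi)+(P_F-\psi).$$
For a cut separating 1 from 2, use (4.2) with $T=\{e_0\}$. For any other cut, $\emptyset\ne C\subseteq F$. There we use (4.2) with $T=C$, whose coefficient is at most 1, together with $P_C\preceq P_F$. In both cases $X-\psi$ dominates the witness, so it is nonnegative on $\mathrm{BS}$. Lemma 2.5(ii) gives
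$$1/l_{\rm bs}\le\operatorname{tr}X\le\frac{bq^2}{q-b}+b^4=(1+o(1))\,q\,r^{n-2}\qquad(r\to\infty).$$
Comparing the two estimates proves $G_n\ge2^{n-2}$.

An exponential gap also occurs for explicit one-dimensional states with bounded local dimension.

**Example 4.3 (A chain of triangles).** Take $m$ triangles in a chain, consecutive ones sharing one vertex, and let every edge have a fixed dimension $r\ge4$. Then $n=2m+1$ and every local dimension is at most $r^4$. We claim that
$$\frac{l_{\rm bs}}{l_{\rm ppt}}\ge\frac{\big(1+3(r-1)^2\big)^m-1}{6r^8m(m+1)\,(\sqrt3\,r^2)^m}.$$
This grows exponentially in $m$, since $1+3(r-1)^2>\sqrt3\,r^2$ for $r\ge4$.

In each triangle, a cut crosses either no edge or one of three pairs of edges. Every nontrivial choice arises from exactly one cut. Summing (4.1) over all cuts shows that $A\psi$ plus a projector lies in $\mathrm{PM}$, where $A=(1+3(r-1)^2)^m-1$. Lemma 2.5(i), applied at a party of dimension $r^2$, gives $l_{\rm ppt}\le r^4/A$.

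For the witness, put $j_s=\lfloor s/2\rfloor+1$. Comparison with the central binomial coefficient gives
$$\binom s{j_s}\ge\frac{2^s}{2(s+1)}.\tag{4.3}$$
Let $X=\sum_{s=1}^m\binom s{j_s}^{-1}\sum_T(P_T-\psi)$, where the inner sum runs over all sets $T$ consisting of two edges from each of $j_s$ triangles. A cut crossing $s$ triangles has $\binom s{j_s}$ such sets among its crossing edges, and each has $a\ge2b$ in (4.2). Averaging these witnesses shows that $X-\psi$ is nonnegative on $\mathrm{BS}$. Finally,
$$\operatorname{tr}X\le\sum_{s=1}^m\frac{2(s+1)}{2^s}\,2^m(3r^4)^{s/2+1}\le6r^4m(m+1)(\sqrt3\,r^2)^m,$$
and Lemma 2.5(ii) proves the claim.

## 5 Conclusion

For pure states under white noise, bi-PPT mixtures approximate the biseparability threshold within a factor depending only on the number of parties. With unrestricted local dimensions, the best such factor has order $2^n$. An exponential loss already occurs for most states of many parties at any fixed local dimension, and for most large graph states. The agreement found for small benchmark states therefore does not extend to typical large systems.

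The exact value of $G_n$ remains open, and our construction approaching $2^{n-2}$ needs large local dimensions. For fixed $d$ we have determined the typical exponent of $l_{\rm ppt}$, but not that of $l_{\rm bs}$. The typical gap is asymptotic and occurs at exponentially small visibilities. We do not decide whether the two thresholds agree for every three-qubit pure state.

## Appendix A: Regularity of Random States

The Weyl operators on $(\mathbb C^d)^{\otimes n}$ are the $D^2$ tensor products of single-party shift and clock operators. They are unitary, and $\operatorname{tr}(E^\dagger E')=0$ for $E\ne E'$. The support of $E$ is the set of parties on which it is not the identity, and its weight $|E|$ is the size of the support. On one party, $\mathcal T(X)=\sum_{E\ne I}EXE^\dagger$.

For a set $\mathcal E$ of Weyl operators, let $Y(\mathcal E)=\sum_{E\in\mathcal E}E\psi E^\dagger$. Define
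$$Y_w=Y(\{E:|E|=w\})=\sum_{|T|=w}\mathcal T_T(\psi),\qquad V_w=\operatorname{tr}Y_w=\binom nw(d^2-1)^w,$$
$$Z_S=Y(\{E:\operatorname{supp}E\subseteq S\})=d^{|S|}I_S\otimes\operatorname{tr}_S\psi .$$

**Definition A.1.** For $L\ge1$, the state $\psi$ is *$L$-regular* if the following hold.

- (R1) $\|Z_S\|\le L$ for all $|S|\le n/2$.
- (R2) $\|Y_w\|\le L\max\{1,V_w/D\}$ for $1\le w\le n$.
- (R3) $\langle\psi|Y_w|\psi\rangle\le LV_w/D$ for $1\le w\le n$.

**Proposition A.2.** With probability tending to one, a Haar-random state is $n^2$-regular, and a random qubit graph state is $2^{2\lceil3\sqrt n\rceil}$-regular.

*Proof.* Conditions (R1) and (R2) ask that
$$\|Y(\mathcal E)\|\le L\max\{1,|\mathcal E|/D\}\tag{A.1}$$
for at most $2^n+n$ fixed sets $\mathcal E$.

*Haar-random states.* Write $|\psi\rangle=g/\|g\|$, where $g$ is a complex Gaussian vector with $\mathbb Egg^\dagger=I/D$. By Chebyshev's inequality, $\|g\|^2\ge\frac12$ except with probability at most $4/D$.

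Let $M$ have columns $Eg$ for $E\in\mathcal E$. Then
$$Y(\mathcal E)=MM^\dagger/\|g\|^2,\qquad\mathbb EMM^\dagger=|\mathcal E|I/D,\qquad\mathbb EM^\dagger M=I.$$
By Lemma 2.4, $\|M\|^2\le\frac12n^2\max\{1,|\mathcal E|/D\}$ except with probability at most $2D^2e^{-n^2/4}$. A union bound proves (R1) and (R2).

For $E\ne I$ we have $\mathbb E|\langle\psi|E|\psi\rangle|^2=1/(D+1)$. By Markov's inequality, (R3) fails with probability at most $n/L$.

*Stabilizer states.* For prime $d$, identify Weyl operators with vectors in the symplectic space $\mathbb F_d^{2n}$. This space has $\prod_{i=1}^n(d^i+1)$ maximal isotropic subspaces. Those containing a given isotropic subspace of dimension $t$ correspond to the maximal isotropic subspaces of $\mathbb F_d^{2(n-t)}$. Hence a uniformly random maximal isotropic subspace $U$ contains $t$ given independent vectors with probability at most
$$\prod_{i=n-t+1}^n(d^i+1)^{-1}\le d^{-tn+t(t-1)/2}.\tag{A.2}$$

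Let $d=2$, and let $\psi$ be a stabilizer state whose stabilizer, up to signs, is $U$. Two projectors $E\psi E^\dagger$ coincide when their labels lie in the same coset of $U$, and are orthogonal otherwise. Thus $\|Y(\mathcal E)\|$ is the largest number of points of $\mathcal E$ in one coset. Also, $\langle\psi|Y_w|\psi\rangle$ counts the vectors of weight $w$ in $U$. So (R3) follows from (A.2) with $t=1$ and Markov's inequality.

Now take $t=\lceil3\sqrt n\rceil$, with $n$ large enough that $t\le n$. Split $\mathcal E$ into $\lceil|\mathcal E|2^{t-n}\rceil\le2^{n+t}$ blocks of size at most $2^{n-t}$. If a coset contains more than $2^{t-1}$ points of a block, it contains $t+1$ affinely independent ones. Their $t$ differences from one of them are independent and lie in $U$. By (A.2), this happens for some block with probability at most
$$2^{n+t}\,2^{(n-t)(t+1)}\,2^{-tn+t(t-1)/2}\le2^{2n-t^2/2}\le2^{-5n/2}.$$
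Otherwise $\|Y(\mathcal E)\|\le2^{t-1}\lceil|\mathcal E|2^{t-n}\rceil$, which gives (A.1) with $L=2^{2t}$. A union bound proves (R1) and (R2).

*Graph states.* The subspaces $\{(x,Ax)\}$, with $A$ a symmetric binary matrix, form a fraction $\prod_{i=1}^n(1+2^{-i})^{-1}\ge1/e$ of all maximal isotropic subspaces. Conditioning on this form multiplies the failure probability by at most $e$. Local phase gates remove the diagonal of $A$ and preserve regularity. What remains is the adjacency matrix of a uniformly random graph. $\square$

## Appendix B: Threshold Analysis

We prove parts (i)–(iii) of Theorem 3.4 for every $L$-regular state with $L=2^{O(\sqrt n)}$. Throughout, $n$ is large, and we use $2^{nh(k/n)}/(n+1)\le\binom nk\le2^{nh(k/n)}$.

Suppose that $X$ is a nonnegative combination of $I,Y_1,\dots,Y_n$. By (R3), $\langle\psi|X|\psi\rangle\le L\operatorname{tr}X/D$. If $X-\psi$ is nonnegative on $\mathcal C$, then Lemma 2.5(ii) gives
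$$D\,l_{\mathcal C}\ge\frac D{\operatorname{tr}X}-L.\tag{B.1}$$

**Proposition B.1 (The bi-PPT threshold).** $D\,l_{\rm ppt}=(d+1)^{\delta n+O(\sqrt n)}$.

*Proof.* Let $k=\lfloor\delta n\rfloor$. By (3.1), $n^{-O(1)}D\le V_k\le D$. Averaging Lemma 3.2(i) over all sets of $k$ parties gives
$$\psi+\frac{Y_k}{\binom nk(d-1)^k}\in\mathrm{PM}.$$
By (R2) and Lemma 2.5(i), $l_{\rm ppt}\le d^2L(d+1)^k/V_k$. This is the upper bound.

For the lower bound, put
$$X=3\sum_{w=1}^k(d+1)^{-w}Y_w+3L(d+1)^{-k}I .$$
Every cut has a side $S$ with $|S|\le n/2$. In the operator of Lemma 3.2(ii), the terms with $|T|\le k$ are dominated by the first part of $X$. The terms with $|T|>k$ sum to at most $3(d+1)^{-k}Z_S$, which is dominated by the second part by (R1). Hence $X-\psi$ is nonnegative on $\mathrm{PM}$.

The numbers $(d+1)^{-w}V_w=\binom nw(d-1)^w$ are nondecreasing for $w\le k$. Therefore $\operatorname{tr}X\le3(n+L)D(d+1)^{-k}$, and (B.1) completes the proof. $\square$

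**Proposition B.2 (Persistence of genuine entanglement).** $D\,l_{\rm bs}\ge d^{\,\sigma(1/2)n-O(\sqrt n)}$.

*Proof.* Let $\sigma=\sigma(1/2)$, $m=\lfloor\sigma n\rfloor$ and $j_s=\lfloor s/2\rfloor+1$. Put
$$X=Ld^{-m}I+\sum_{s=1}^m\binom s{j_s}^{-1}\sum_{|T|=j_s}(Z_T-\psi).$$
Each $Z_T-\psi$ is positive, and
$$\sum_{|T|=j}(Z_T-\psi)=\sum_{w=1}^j\binom{n-w}{j-w}Y_w.$$
So $X$ has the form required for (B.1).

Consider a cut with $s=|S|\le n/2$. If $s>m$, then every unit product vector satisfies
$$|\langle x\otimes y|\psi\rangle|^2\le\|\operatorname{tr}_S\psi\|=d^{-s}\|Z_S\|\le Ld^{-m}.$$
Thus $X-\psi$ is nonnegative on $\mathrm{Sep}_S$.

If $s\le m$, take $T\subseteq S$ of size $j_s$. Lemma 3.3, with $a=d^{j_s}$ and $b=d^{s-j_s}$, shows that $d^{s-2j_s}Z_T-\psi$ is nonnegative on $\mathrm{Sep}_S$. Since $d^{s-2j_s}\le\frac12$, so is $(Z_T-\psi)-\psi$. The average of these operators over $T\subseteq S$ is dominated by $X-\psi$. Hence $X-\psi$ is nonnegative on all of $\mathrm{BS}$.

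By (4.3), the $s$-th summand of $X$ has trace at most
$$\binom s{j_s}^{-1}\binom n{j_s}d^{2j_s}\le n^{O(1)}\,2^{nh(s/(2n))}(d/2)^s .$$
The right side increases with $s$ on $[0,\sigma n]$. At $s=\sigma n$ it equals $n^{O(1)}d^{(1-\sigma)n}$, by (3.2). Therefore $\operatorname{tr}X\le Ln^{O(1)}d^{(1-\sigma)n}$, and (B.1) applies. $\square$

**Proposition B.3 (A biseparable decomposition).** If $d$ is prime, then $D\,l_{\rm bs}\le d^{\,\sigma(\delta)n+O(\sqrt n)}$.

*Proof.* We use the random-code argument of [18]. Let $\sigma=\sigma(\delta)$, $s=\lfloor\sigma n\rfloor$ and $k=\lfloor\delta s\rfloor-1$, and fix a set $S$ of $s$ parties. By (3.1), the number of Weyl operators on $S$ of weight at most $k$ is at most
$$2^{sh(\delta)}(d^2-1)^{\delta s-1}\le d^s/3.$$
By (A.2), a random maximal isotropic subspace $U\subset\mathbb F_d^{2s}$ has no nonzero vector of weight at most $k$ with probability at least $2/3$. Condition on this event. Each nonzero vector then belongs to $U$ with probability at most $2d^{-s}$.

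The $d^s$ operators in $U$ commute and are mutually orthogonal. They therefore span the diagonal algebra of a common eigenbasis $\{|f\rangle\}$, and
$$\sum_{E\in U}E\psi E^\dagger=d^s\sum_f|f\rangle\langle f|\otimes\langle f|\psi|f\rangle\in\mathrm{Sep}_S .$$
Average over $U$ and over $S$. A fixed support of size $w$ lies in $S$ with probability $\binom sw/\binom nw$. We obtain $\psi+X\in\mathrm{BS}$ with
$$0\preceq X\preceq2d^{-s}\sum_{w=k}^s\frac{\binom sw}{\binom nw}Y_w .$$
The ratio $\binom sw/\binom nw$ decreases with $w$, and $\sum_w\binom sw(d^2-1)^w=d^{2s}$. So (R2) gives
$$\|X\|\le2L\left(n\,d^{-s}\frac{\binom sk}{\binom nk}+\frac{d^s}D\right).$$
Since $k=\delta\sigma n+O(1)$, equation (3.2) gives $\binom sk/\binom nk\le n^{O(1)}d^{(2\sigma-1)n}$. Hence $\|X\|\le Ln^{O(1)}d^{\sigma n}/D$, and Lemma 2.5(i) completes the proof. $\square$

## Appendix C: Comparison of the Exponents

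It remains to prove the final assertions of Theorem 3.4. Equations (3.1) and (3.2) give
$$2\gamma(\theta)=\Big[h(\delta)-\delta\log\frac{d+1}{d-1}\Big]-\Big[h(\theta\sigma)-\sigma h(\theta)\Big],\qquad\sigma=\sigma(\theta).\tag{C.1}$$

For $d=2$, the defining equations are $h(\delta)+\delta\log3=1$ and, at $\theta=\frac12$, $h(\sigma/2)+\sigma=1$. Both left sides are increasing on $(0,\frac12)$. The first exceeds $1.0007$ at $0.1895$, and the second is below $0.999$ at $0.3405$. Thus $\gamma(1/2)>0.3405-0.1895\log3>0.04$.

For $d\ge3$, we have $h(\frac15)+\frac25\log d<\log d$, so $\frac15<\delta<\frac12$. The first bracket in (C.1) is at least $h(\delta)-\delta$, which is at least $\frac12$ on this interval by concavity. At $\theta=\frac12$, the second bracket is at most $\max_x(h(x)-2x)=\log\frac54<0.33$. Thus $\gamma(1/2)>0.08$.

Finally, let $d\to\infty$. Since $h$ is bounded, (3.1) gives $\delta\to\frac12$, and (3.2) gives $\sigma(\theta)\to\frac12$ uniformly in $\theta$. For both $\theta=\frac12$ and $\theta=\delta$, the right side of (C.1) tends to
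$$1-\Big(h\big(\tfrac14\big)-\tfrac12\Big)=\tfrac14\log\tfrac{27}4 .$$
Together with Propositions A.2 and B.1–B.3, this proves Theorem 3.4. $\square$
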